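\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{Privacy-preserving Consensus Beyond the Average: Which Analytic Goals Can Be Reached Exactly under Passive Collusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network can agree on the exact average of its initial states while keeping each state hard to estimate. We determine for which other goals this is possible. The goal is any real-valued analytic function of independent, uniformly distributed coordinates, the network is any connected graph with private links, and the possible coalitions form any family closed under subsets. A coalition is passive, has unlimited computing power, and is also told all coordinates but two. We prove that the least disclosure probability among exactly convergent algorithms tends to zero with the estimation radius if and only if two conditions hold. No coalition may disconnect the network, and whenever two coalitions partition the nodes, the data of one of them must enter the goal, locally, through a single number. If a condition fails, every algorithm discloses a coordinate exactly with probability bounded away from zero, even with real-valued messages and infinitely many rounds. If both hold and no partial derivative of the goal vanishes, a noise adding algorithm is as private as a trusted third party, up to an arbitrarily small statistical error. For such goals, with $n\ge4$ fully connected nodes holding scalar states, tolerating $\lceil n/2\rceil$ colluders is equivalent to tolerating any number, and the only means that are symmetric and do so are the quasi-arithmetic ones.
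\end{abstract}

\section{Introduction}

Consensus algorithms let the nodes of a network agree on a function of their initial states by talking only to their neighbors. The average is the best studied goal, but applications also ask for variances, ratios, nonlinear means and minimizers of aggregate costs. The initial states are often private, so one would like to reach the goal exactly without giving them away.

For the average, much is known. Nozari et al.\ \cite{nozari} showed that exact convergence is incompatible with differential privacy when all messages are observed. Mo and Murray \cite{mo} kept exactness by adding decaying noises that sum to zero. He et al.\ \cite{he,he2} measured privacy by the probability $\delta$ of estimating a state to within $\epsilon$, which they called $(\epsilon,\delta)$-data-privacy. They showed that zero-sum noises allow exact recovery of a state once all inputs to its update are observed, and they introduced secrets shared between neighbors to prevent this \emph{privacy compromission}. Pairwise masks in fact protect a node as long as one of its neighbors is honest \cite{gupta}. Beyond the average, Yu et al.\ \cite{yu} recently found the unavoidable leakage of the maximum, the median and related statistics under full eavesdropping.

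Cryptography offers general answers for finite domains. Every function can be computed privately if no two coalitions cover all nodes \cite{bgw,hm}. Otherwise the answer depends on the function. It is known for two parties \cite{kush} and, when coalitions are limited by size, for Boolean \cite{ck} and ternary \cite{kreitz} outputs. The standard necessary condition is the \emph{partition argument}: merging the nodes into two coalitions must give a privately computable two-party function. Chor and Ishai \cite{ci} proved that this condition is not sufficient. Moreover, these impossibility results concern any leakage at all. They do not show that a real-valued state can be estimated accurately.

Two questions of \cite{he} are when a state can be inferred exactly, and how to combine exact convergence with optimal data-privacy. We answer both for general analytic goals, networks and passive collusion patterns, in the model of Section~\ref{sec:pre}. In contrast with finite domains, partitions turn out to be the only obstacle besides connectivity. Our contributions are as follows.
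\begin{enumerate}
\item[$\bullet$] We give a necessary and sufficient condition for avoiding privacy compromission (Theorem~\ref{thm:main}). It can be checked from the graph, the coalitions, and the first two derivatives of the goal.
\item[$\bullet$] When the condition fails, we prove exact disclosure, with probability bounded away from zero, for all measurable algorithms over private links.
\item[$\bullet$] When it holds and the goal has no vanishing partial derivative, we design an algorithm that comes arbitrarily close to a trusted third party. It splits the goal into gates and protects each gate against its own family of coalitions.
\item[$\bullet$] For such goals we deduce that data-privacy and a natural form of differential privacy are feasible in the same cases, which bears on a question raised in \cite{he}. For scalar states we also obtain an analytic counterpart of the zero-one law of \cite{ck}.
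\end{enumerate}

Several tools are classical. Separability and its tree structure are due to Leontief \cite{leontief}, Gorman \cite{gorman} and Chein et al.\ \cite{chm}. Each nonlinear gate calls the protocol of Hirt and Maurer \cite{hm}. Hiding approximation errors under noise appears in \cite{fimnsw}, and sending shares along several paths in \cite{ddwy}. Mixed derivatives were used for communication bounds by Abelson \cite{abelson}. Our use of invariant measures on the projective line follows an idea of Furstenberg \cite{furst}.

Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:ana} states the criterion and proves necessity, and Section~\ref{sec:alg} proves sufficiency. Section~\ref{sec:eval} evaluates the criterion in concrete cases, and Section~\ref{sec:con} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes. The initial states form a vector $x$ with coordinates indexed by $M=\{1,\dots,m\}$. Each coordinate belongs to one node, and each node owns at least one. We write $[C]$ for the coordinates owned by $C\subseteq V$. States are called \emph{scalar} if $M=V$. The vector $x$ is uniformly distributed on $[0,1]^m$.

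\subsection{Consensus on a General Goal}

The \emph{goal} is a real-valued function $f$ that is analytic on a neighborhood of $[0,1]^m$ and depends on every coordinate. Subscripts on functions denote partial derivatives. We call $f$ \emph{regular} on a closed box if no $f_i$ vanishes there, and simply regular if this box is $[0,1]^m$.

An \emph{algorithm} sends a finite or infinite sequence of messages along edges, according to a fixed schedule. Each node has independent private randomness. A message is a Borel function of the sender's state, its randomness and the messages it has received. It may take values in any standard Borel space, may be empty, and is seen only by its sender and receiver. The algorithm is \emph{exact} if every node can compute $f(x)$ almost surely from all its data, for instance as the limit of its iterates.

This model includes broadcasts and public randomness. It also includes the secret functions of \cite{he}, whose values can be sent as first messages. It excludes a trusted dealer and computational assumptions.

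\subsection{Privacy Definitions}

The possible coalitions form a family $\Z$ of subsets of $V$ that is closed under taking subsets, with $\emptyset\in\Z$ and $V\notin\Z$. A coalition follows the algorithm. Its \emph{view} consists of the states, randomness and messages of its members.

For $C\in\Z$ and distinct $i,j\notin[C]$, the information set $\mathcal I_C^{ij}$ contains the view of $C$, the value $f(x)$, and all coordinates other than $x_i,x_j$. This is an informed adversary in the sense of \cite{balle}. Two coordinates must be withheld, since one alone could be found from $f(x)$.

\begin{definition}
The \emph{maximum disclosure probability} of an algorithm at radius $\epsilon\ge0$ is
\begin{equation}
\delta(\epsilon)=\max_{C,i,j}\ \sup_{\hat x_i}\ \Pr\{|\hat x_i-x_i|\le\epsilon\},
\end{equation}
where $\hat x_i$ ranges over estimators based on $\mathcal I_C^{ij}$. We write $\delta^*(\epsilon)$ for its infimum over exact algorithms.
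\end{definition}

Let $\delta^{\rm tp}(\epsilon)$ be the same quantity with the view removed from $\mathcal I_C^{ij}$. This is the disclosure when a trusted third party announces $f(x)$, and $\delta^*\ge\delta^{\rm tp}$. For a regular goal,
\begin{equation}\label{eq:tp}
\delta^{\rm tp}(\epsilon)\le 4\epsilon\,\frac{\max_{i,x}|f_i(x)|}{\min_{i,x}|f_i(x)|}.
\end{equation}
Indeed, given the other coordinates, $(x_i,f)$ has density at most $1/\min|f_j|$, and $f$ ranges over an interval of length at most $\max|f_i|+\max|f_j|$.

\begin{definition}
An algorithm is \emph{$\eta$-simulatable} if, for each $C\in\Z$, some randomized map of $(x_{[C]},f(x))$ has, for every $x$, a law within total variation distance $\eta$ of that of the view of $C$.
\end{definition}

Such an algorithm satisfies $\delta(\epsilon)\le\delta^{\rm tp}(\epsilon)+\eta$.

\subsection{Problem Formulation}

We call $(G,\Z,f)$ \emph{feasible} if $\lim_{\epsilon\to0}\delta^*(\epsilon)=0$. This is a weak demand, since it allows every coalition to learn many digits of every state. We ask i) which triples are feasible, ii) what is disclosed in the other cases, and iii) how much privacy can be had in the feasible cases.

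\section{Privacy Analysis of Exact Algorithms}\label{sec:ana}

\subsection{Feasibility Criterion}

On the dense open set where no $f_i$ vanishes, put
\begin{equation}\label{eq:H}
H_{ik}=\frac{f_{ik}}{f_if_k},\quad\text{so}\quad
\partial_k\log\Big|\frac{f_i}{f_j}\Big|=f_k(H_{ik}-H_{jk}).
\end{equation}
By analyticity, an identity among these functions that holds on one box holds everywhere.

\begin{definition}
A nonempty set $S\subseteq M$ is \emph{separable} if $H_{ik}\equiv H_{jk}$ for all $i,j\in S$ and $k\notin S$.
\end{definition}

Single coordinates are always separable. On a box where $f$ is regular, separability means that $f$ depends on $x_S$ only through one number (Section~\ref{sec:dec}). Consider the following conditions.
\begin{enumerate}
\item[(C1)] For every $C\in\Z$, the graph $G-C$ is connected.
\item[(C2)] If $A$ and $V\setminus A$ both belong to $\Z$, then $[A]$ or $[V\setminus A]$ is separable.
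\end{enumerate}

\begin{theorem}\label{thm:main}
For every network, coalition family and goal as in Section~\ref{sec:pre}, the following hold.
\begin{enumerate}
\item[(i)] If (C1) or (C2) fails, then $\delta^*(0)>0$.
\item[(ii)] If both hold, then $(G,\Z,f)$ is feasible.
\item[(iii)] If both hold and $f$ is regular, then for every $\eta>0$ there is an exact $\eta$-simulatable algorithm whose messages come from finite alphabets. Hence $\delta^*(\epsilon)=\delta^{\rm tp}(\epsilon)$ for all $\epsilon$.
\end{enumerate}
\end{theorem}

Thus a regular goal admits no middle ground. Either every algorithm sometimes discloses a coordinate exactly, or the leakage beyond $f(x)$ can be made arbitrarily small. We prove (i) in this section and the rest in Section~\ref{sec:alg}.

\subsection{Information Carried by the Messages}

Let $A,B$ be disjoint nonempty sets of nodes, and let $C$ contain the remaining nodes, if any. Let $a$ and $b$ be vectors formed by some coordinates of $A$ and of $B$, respectively. Condition throughout on $x\in Q$, where $Q$ is a closed box of positive volume.

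Let $\F_0$ be generated by the coordinates outside $a,b$ and the randomness of $C$. Obtain $\F_t$ by adding the first $t$ messages that are internal neither to $A$ nor to $B$, and let $\F_\infty$ be generated by all $\F_t$. Denote by $\mu_t$ and $\nu_t$ the conditional laws of $a$ and $b$ given $\F_t$. The next lemma is the usual rectangle property of protocols.

\begin{lemma}\label{lem:prod}
For each $t\le\infty$, the vectors $a$ and $b$ are conditionally independent given $\F_t$. For each finite $t\ge1$, we have $\nu_t=\nu_{t-1}$ or $\mu_t=\mu_{t-1}$, and the schedule determines which. If the algorithm is exact, then $f(x)$ is $\F_\infty$-measurable, and $f$ is almost surely constant on $\operatorname{supp}\mu_\infty\times\operatorname{supp}\nu_\infty$.
\end{lemma}
\begin{IEEEproof}
Let $\xi_A$ consist of $a$ and the randomness of $A$, and define $\xi_B$ likewise. They are independent given $\F_0$. The $t$-th recorded message is a function of $\F_{t-1}$ and only one of them, say $\xi_A$. Conditioning on it preserves independence and leaves the law of $\xi_B$ unchanged. Martingale convergence extends the independence to $t=\infty$.

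The outputs of a node in $A$ and a node in $B$ are independent given $\F_\infty$, and both equal $f(x)$. So they are conditionally constant. The last claim follows by continuity of $f$.
\end{IEEEproof}

\subsection{Privacy Compromission}

Call two disjoint pairs of coordinates $\{i,j\}$, $\{k,l\}$ \emph{crossed} if the array of functions
\begin{equation}\label{eq:array}
\begin{pmatrix}H_{ik}&H_{il}\\H_{jk}&H_{jl}\end{pmatrix}
\end{equation}
has neither identical rows nor identical columns.

\begin{theorem}\label{thm:cross}
Let $A,B$ partition $V$, and let $\{i,j\}\subseteq[A]$ and $\{k,l\}\subseteq[B]$ be crossed. Put $a=(x_i,x_j)$ and $b=(x_k,x_l)$. There is a box $Q$, depending only on $f$ and these indices, such that for every exact algorithm, almost surely $\mu_\infty$ or $\nu_\infty$ is a point mass.
\end{theorem}
\begin{IEEEproof}
Number the four coordinates $1,2,3,4$. The other coordinates are $\F_0$-measurable parameters, which we omit from the notation. Let
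\[
D=H_{13}-H_{23}-H_{14}+H_{24}.
\]

\emph{Case 1: $D\not\equiv0$.} Choose an interior point $x^0$ where $D$ and all $f_i$ are nonzero. We claim that a small box around $x^0$ contains no $a\ne a'$, $b\ne b'$ with
\[
f(a,b)=f(a',b)=f(a,b')=f(a',b').
\]
Otherwise take such configurations shrinking to $x^0$, with the unit vectors along $a'-a$ and $b'-b$ converging to $u$ and $v$. First and mixed differences give, at $x^0$,
\[
\nabla_af\cdot u=0,\qquad\nabla_bf\cdot v=0,\qquad u^{T}f_{ab}\,v=0.
\]
So $u$ is parallel to $(1/f_1,-1/f_2)$ and $v$ to $(1/f_3,-1/f_4)$. The last equation then says $D(x^0)=0$, a contradiction. By Lemma~\ref{lem:prod}, one of the two supports is a single point.

\emph{Case 2: $D\equiv0$.} As the pairs are crossed, we can choose an interior point $x^0$ where $H_{13}-H_{23}$, $H_{13}-H_{14}$ and all $f_i$ are nonzero.

\emph{Step 1: the goal is the crossing point of two curves.} Near $x^0$, solve $f=c$ as $x_3=\chi(a,x_4,c)$. Then $\chi_1/\chi_2=f_1/f_2$, and \eqref{eq:H} gives
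\[
\partial_4\log|\chi_1/\chi_2|=-f_4D=0.
\]
Hence $\Phi(a,c)=\chi(a,x_4^0,c)$ and $\chi$ have parallel gradients in $a$. In the local coordinates $(\chi,x_2,x_4,c)$, the function $\Phi$ is therefore independent of $x_2$. So there is an analytic $\Psi$ with
\begin{equation}\label{eq:curves}
\Phi(a,f(x))=\Psi(b,f(x))\quad\text{near }x^0.
\end{equation}
Differentiating gives $\nabla_a\Phi=(\Psi_c-\Phi_c)\nabla_af$ and $\nabla_b\Psi=(\Phi_c-\Psi_c)\nabla_bf$. Since $\nabla_a\Phi\ne0$, we get $\Phi_c\ne\Psi_c$. Also $f_1/f_2=\Phi_1/\Phi_2$ and $f_3/f_4=\Psi_3/\Psi_4$ at $c=f(x)$. Differentiating these identities in $x_3$ and in $x_1$ yields
\begin{align*}
\partial_c\log|\Phi_1/\Phi_2|&=H_{13}-H_{23}\ne0,\\
\partial_c\log|\Psi_3/\Psi_4|&=H_{13}-H_{14}\ne0.
\end{align*}
Thus $a\mapsto(\Phi,\Phi_c)$ and $b\mapsto(\Psi,\Psi_c)$ have invertible Jacobians at the base point.

Take a small interval $J$ around $f(x^0)$ and a small box $Q$ around $x^0$ with $f(Q)\subseteq J$. Let $\Gamma_a$ and $\Gamma_b$ be the graphs of $\Phi(a,\cdot)$ and $\Psi(b,\cdot)$ over $J$. They have two properties.
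\begin{enumerate}
\item[(P1)] The slopes of the two families lie in disjoint compact intervals. So $\Gamma_a$ and $\Gamma_b$ meet in exactly one point $\zeta(a,b)=(f,\Phi(a,f))$.
\item[(P2)] Curves of the same family with different parameters meet at most once, and have different slopes there.
\end{enumerate}
To see (P2), fix $c,c'\in J$. The map
\[
a\mapsto\Big(\Phi(a,c),\int_0^1\Phi_c(a,c+s(c'-c))\,ds\Big)
\]
has Jacobian uniformly close to a fixed invertible matrix on a convex domain, so it is injective. The same holds for $\Psi$.

By \eqref{eq:curves} and Lemma~\ref{lem:prod}, the second coordinate of $\zeta=\zeta(a,b)$ is independent of itself given $\F_\infty$. So $\zeta$ is $\F_\infty$-measurable. Let $\lambda_t$ be its conditional law given $\F_t$, and let $E_t$ be the event $\lambda_t(\{\zeta\})>0$. Let $\mathcal B\in\F_\infty$ be the event that neither $\mu_\infty$ nor $\nu_\infty$ is a point mass. We must show that $\Pr(\mathcal B)=0$.

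\emph{Step 2: $\Pr(\mathcal B\cap E_t)=0$ for finite $t$.} The law $\lambda_0$ has no atoms, so it suffices to treat $E_t\setminus E_{t-1}$. By symmetry, assume $\nu_t=\nu_{t-1}=\nu$. Call a point $p$ of the plane a \emph{branch point} if
\[
(\nu\otimes\nu)\{(b,b'):b\ne b',\ p\in\Gamma_b\cap\Gamma_{b'}\}>0 .
\]
By (P2), these sets are disjoint for different $p$. So the branch points form a countable set, which is determined by $\F_{t-1}$. Outside $E_{t-1}$, the point $\zeta$ is therefore almost surely not a branch point.

Let $p$ be an atom of $\lambda_t$ that is not a branch point. The restriction of $\nu$ to $\{b:p\in\Gamma_b\}$ is nonzero and sits at a single value $b(p)$, its barycenter. There are countably many atoms, so $b=b(\zeta)$ almost surely on $E_t\setminus E_{t-1}$. Both this event and $b(\zeta)$ are $\F_\infty$-measurable. Hence $\nu_\infty$ is a point mass on this event.

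\emph{Step 3: limits of the conditional laws.} By Step 2, the total mass of the atoms of $\lambda_t$ satisfies
\begin{equation}\label{eq:atoms}
\Pr(E_t\mid\F_t)\le\Pr(\mathcal B^c\mid\F_t)\to0\quad\text{a.s.\ on }\mathcal B.
\end{equation}
For open squares $O,O'$ with rational corners, put $R=O\times O'$, $\pi=\Pr\{(a,b)\in R\mid\F_\infty\}$ and $\pi_t=\E[\pi\mid\F_t]$. Let $\lambda_t^R$ be the law of $\zeta$ given $\F_t$ and $(a,b)\in R$. As $\zeta$ is $\F_\infty$-measurable, $\lambda_t^R(U)=\E[\pi 1_{\zeta\in U}\mid\F_t]/\pi_t$. By martingale convergence,
\begin{equation}\label{eq:tv}
\|\lambda_t^R-\lambda_t\|_{\rm TV}\le\frac{(\E[\pi^2\mid\F_t]-\pi_t^2)^{1/2}}{\pi_t}\to0
\end{equation}
almost surely on $\{\pi>0\}$.

Suppose that $\Pr(\mathcal B)>0$. Fix an outcome in $\mathcal B$ for which \eqref{eq:atoms} holds, \eqref{eq:tv} holds for every $R$ with $\pi>0$, and $\zeta(\cdot,\cdot)$ is constant on $\operatorname{supp}\mu_\infty\times\operatorname{supp}\nu_\infty$. Pick $a_1\ne a_2$ and $b_1\ne b_2$ in these supports. The four curves pass through one point. By (P1) and (P2), their slopes $\alpha_1,\alpha_2,\beta_1,\beta_2$ at this point are distinct.

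Draw two independent points from $\lambda_t$, and let $\kappa_t$ be the law of the direction of their difference in the projective line. If the points coincide, use a fixed direction. By compactness, $\kappa_t$ converges weakly along a subsequence to a probability measure $\kappa$.

\emph{Step 4: $\kappa$ has too many symmetries.} For $r,s\in\{1,2\}$, let $\sigma_{rs}$ be the linear map that fixes $(1,\alpha_r)$ and negates $(1,\beta_s)$. We claim that it preserves $\kappa$.

Take a small $R$ containing $(a_r,b_s)$, so that $\pi>0$. Draw $(a,b)$ and $(a',b')$ independently from $\mu_t\otimes\nu_t$ conditioned on $R$. This is a product law, so $(a',b)$ and $(a,b')$ are also independent samples from it. Consider the two diagonals
\[
d=\zeta(a',b')-\zeta(a,b),\qquad d^*=\zeta(a,b')-\zeta(a',b).
\]
By \eqref{eq:tv}, the law of the direction of each tends to $\kappa$ along the subsequence. By \eqref{eq:atoms} and \eqref{eq:tv}, $\Pr\{d=0\}\to0$.

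The four points form a quadrilateral. Two opposite sides are chords of $\Gamma_a$ and $\Gamma_{a'}$, and the other two are chords of $\Gamma_b$ and $\Gamma_{b'}$. By the mean value theorem, their slopes are within $\rho$ of $\alpha_r$ and $\beta_s$, respectively, where $\rho\to0$ as $R$ shrinks. Write $d=d_\alpha+d_\beta$ in the basis $(1,\alpha_r),(1,\beta_s)$. Along either route from $\zeta(a,b)$ to $\zeta(a',b')$, the two sides equal $d_\alpha$ and $d_\beta$ up to $O(\rho|d|)$. Hence
\[
d^*=d_\alpha-d_\beta+O(\rho|d|)=\sigma_{rs}d+O(\rho|d|).
\]
Test against a continuous function of the direction, let $t\to\infty$ along the subsequence, and then shrink $R$. This proves the claim.

The map $\sigma_{r1}\sigma_{r2}$ fixes $(1,\alpha_r)$ and has determinant one. It is not the identity, because $\beta_1\ne\beta_2$. So it is a shear, and its iterates drive every direction to that of $(1,\alpha_r)$. The invariant measure $\kappa$ must be the point mass at this direction. This holds for both $r=1$ and $r=2$, contradicting $\alpha_1\ne\alpha_2$.
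\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(i)]
Suppose that $C\in\Z$ disconnects $G$. Split $V\setminus C$ into nonempty sets $A,B$ with no edge between them. Take $a=x_i$ from $A$, $b=x_j$ from $B$, and a box $Q$ on which $f$ is regular. Then $\F_\infty$ is contained in $\mathcal I_C^{ij}$. By Lemma~\ref{lem:prod} and strict monotonicity, $\mu_\infty$ is a point mass. Hence $\delta^*(0)\ge\operatorname{vol}Q$.

Now suppose that (C2) fails for $A$ and $B=V\setminus A$. The array $(H_{ik})_{i\in[A],k\in[B]}$ has two different rows and two different columns. We find crossed pairs in it. If some $2\times2$ subarray has $D\not\equiv0$, use that one. Otherwise any two rows differ by the same function in every column, and likewise for columns. Then two different rows and two different columns give crossed pairs.

Apply Theorem~\ref{thm:cross}. Its $\F_\infty$ is contained in both $\mathcal I_B^{ij}$ and $\mathcal I_A^{kl}$. Given $x\in Q$, one of the two conditional means recovers its pair exactly with probability at least $1/2$. Hence $\delta^*(0)\ge\frac12\operatorname{vol}Q$.
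\end{IEEEproof}

\section{Optimal Privacy-preserving Consensus Algorithm}\label{sec:alg}

Assume (C1) and (C2), and let $f$ be regular on a closed box $Q$. After reflecting coordinates, all $f_i$ are positive on a slightly larger open box.

The protocol of \cite{hm} cannot be applied to $f$ as a whole, because two coalitions may cover $V$. We decompose $f$ so that, at each nonlinear gate, one of any two such coalitions is entitled to know everything at that gate.

\subsection{Decomposition of the Goal}\label{sec:dec}

The following facts are classical \cite{leontief,gorman}.

\begin{lemma}\label{lem:leo}
Let $F$ and $v$ be analytic with positive partial derivatives on an open box in $\mathbb R^p$.
\begin{enumerate}
\item[(a)] If $\nabla F$ and $\nabla v$ are parallel, then $F=g\circ v$.
\item[(b)] If $p\ge3$ and each $F_r/F_s$ depends only on $(y_r,y_s)$, then $F=g(\sum_r\phi_r(y_r))$.
\end{enumerate}
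Here $g$ and the $\phi_r$ are analytic with positive derivatives.
\end{lemma}
\begin{IEEEproof}
(a) The function $F$ is locally constant on each level set of $v$, so it suffices to show that these sets are connected. Let $y,y'$ lie on one of them, with coordinatewise minimum $y^-$ and maximum $y^+$. For $z$ on the segment from $y$ to $y'$, the broken line from $y^-$ through $z$ to $y^+$ meets the level set exactly once. This point moves continuously from $y$ to $y'$. Analyticity of $g$ follows from the implicit function theorem.

(b) Put $\rho_{rs}=F_r/F_s$, fix $y_1^0$, and let $\psi_s(y_s)=\rho_{s1}(y_s,y_1^0)$ for $s\ne1$. Then $\rho_{rs}=\psi_r/\psi_s$ for $r,s\ne1$. The function $\psi_1=\rho_{1s}\psi_s$ is the same for all $s\ne1$. There are at least two such $s$, so it depends only on $y_1$. Take $\phi_r'=\psi_r$ and apply (a).
\end{IEEEproof}

Fix $x^0\in Q$. For a separable set $S$, let $v_S(x_S)=f(x_S,x^0_{M\setminus S})$, so that $v_M=f$. By \eqref{eq:H} and Lemma~\ref{lem:leo}(a), $f$ depends on $x_S$ only through $v_S$, and is strictly increasing in $v_S$.

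Two sets \emph{overlap} if they intersect and neither contains the other. If separable sets $S,S'$ overlap, then $S\cup S'$, $S\cap S'$, $S\setminus S'$ and $S\triangle S'$ are separable. The first two claims are immediate. The others follow from
\[
H_{ik}=H_{il}=H_{kl}\qquad(i\in S\setminus S',\ k\in S\cap S',\ l\in S'\setminus S).
\]
We use the following theorem of Chein, Habib and Maurer \cite{chm}. Let a family of nonempty subsets of $M$ contain $M$ and the singletons, and be closed under these four operations on overlapping members. Call a member \emph{strong} if it overlaps no member. The strong members form a tree under inclusion. At an internal vertex with $p$ children, either every union of children is a member, or no union of between $2$ and $p-1$ children is a member.

Let $S$ be a strong separable set with children $S_1,\dots,S_p$. Then $v_S=F(v_{S_1},\dots,v_{S_p})$, where $F$ is analytic with positive partial derivatives. We turn the tree into a circuit as follows.
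\begin{itemize}
\item Suppose that $p\ge3$ and all unions of children are separable. Then $F_r/F_s$ does not depend on the other arguments, so $F=g(\sum_r\phi_r)$ by Lemma~\ref{lem:leo}(b). We use unary gates for the $\phi_r$ and for $g$, and one \emph{sum gate}.
\item Otherwise we use a single gate for $F$.
\end{itemize}
Gates other than sum gates are called \emph{general}. Each wire $e$ is attached to a strong set $S$ and carries a value $w_e(x)$ that is a strictly increasing function of $v_S$. The leaves carry the values $v_{\{i\}}(x_i)$, the root carries $f$, and each wire enters at most one gate.

A coalition $C$ \emph{determines} a gate if all inputs of the gate are functions of $(x_{[C]},f(x))$. For a general gate $P$, let $\Z_P$ consist of the coalitions in $\Z$ that do not determine $P$. This family is closed under subsets.

\begin{lemma}\label{lem:q2}
For every general gate $P$, no two members of $\Z_P$ cover $V$.
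\end{lemma}
\begin{IEEEproof}
Let $S$ be the strong set of the output of $P$, and $S_1,\dots,S_p$ those of its inputs. For a unary gate, $S_1=S$. A coalition determines $P$ if it owns all of $S$. It also determines $P$ if it owns $M\setminus S_r$ for some $r$. In that case it knows the other inputs, and $f(x)$ gives $v_{S_r}$ by monotonicity.

Let $C_1,C_2\in\Z$ cover $V$. Then $C_1$ and $V\setminus C_1\subseteq C_2$ both lie in $\Z$. By (C2), one of them owns a separable set $X$, and the other owns $M\setminus X$. As $S$ is strong, there are three cases.
\begin{itemize}
\item If $X\supseteq S$, the owner of $X$ determines $P$.
\item If $X\cap S=\emptyset$, the owner of $M\setminus X$ determines $P$.
\item If $X\subsetneq S$, then $X\subseteq S_r$ for some $r$. This is trivial for a unary gate. For the other general gates, $X$ overlaps no child and cannot be a union of between $2$ and $p-1$ children. So the owner of $M\setminus X$ determines $P$.
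\end{itemize}
In each case $C_1$ or $C_2$ determines $P$.
\end{IEEEproof}

\subsection{Algorithm Design}

We use the following theorem of Hirt and Maurer \cite{hm}. Suppose that all pairs of nodes have private links, and that no two members of a subset-closed family cover $V$. Then every function of finitely valued inputs can be delivered to a chosen node by a finite protocol with the following property. For each coalition in the family, the law of its view depends only on the inputs and outputs of its members. By Lemma~\ref{lem:q2}, this applies to each $\Z_P$.

Condition (C1) supplies the private links. To send a message, split it into uniform additive shares in a finite group, and send one share along each simple path to the receiver. If both ends are outside $C$, one path avoids $C$, so $C$ sees only independent uniform values. If one end is in $C$, the shares can be simulated from the message. We may therefore treat $G$ as complete.

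One iteration has an accuracy $\gamma>0$ and a leakage budget $\eta'>0$. Number the wires $e=1,\dots,T$, with the inputs of each gate before its output and the root last. Let $\Lambda\ge1$ be a Lipschitz constant for all gates, in the $\ell_1$ norm, on the products of the ranges of their inputs over $Q$. Starting from $B_0=0$, define
\begin{equation}\label{eq:par}
b_e=2+\Lambda mB_{e-1},\quad L_e=\Big\lceil\frac{Tb_e}{\eta'}\Big\rceil,\quad B_e=b_e+nL_e .
\end{equation}
Set the grid step $\tau=\gamma/B_T$, and choose an integer $q>2(B_T+\max_{e,x}|w_e(x)|/\tau)$. Residues modulo $q$ are read as integers in $(-q/2,q/2]$.

Each wire carries an integer $N_e$, held as additive shares modulo $q$, one per node. For a general gate $P$ with function $F$, define
\begin{equation}\label{eq:gate}
\widehat F(N_1,\dots,N_p)=\lfloor F(y_1,\dots,y_p)/\tau\rfloor ,
\end{equation}
where $y_r$ is $\tau N_r$ clipped to the range of the $r$-th input.

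\begin{algorithm}
\caption{One iteration, with parameters $(\gamma,\eta')$}\label{alg}
\begin{algorithmic}[1]
\FOR{$e=1,\dots,T$}
\STATE \textbf{Evaluation.} The nodes obtain shares of an integer $R_e$.
\STATE At a leaf, the owner takes $\lfloor w_e/\tau\rfloor$ as its share, and the other nodes take $0$.
\STATE At a sum gate, each node adds its input shares.
\STATE At a general gate $P$, every node but a fixed one draws a uniform share. The protocol of \cite{hm} for $\Z_P$ gives the fixed node the value \eqref{eq:gate} minus the sum of these shares.
\STATE \textbf{Noise adding.} Each node $u$ adds to its share a noise $\theta_{e,u}$, uniform on $\{1,\dots,L_e\}$.
\STATE \textbf{Resharing.} Each node splits the result into $n$ uniform additive parts, one for each node including itself. The sums of the parts received are the shares of $N_e=R_e+\sum_u\theta_{e,u}$.
\ENDFOR
\STATE All shares of $N_T$ are announced, and every node takes $\tau N_T$ as its estimate.
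\end{algorithmic}
\end{algorithm}

The full algorithm runs Algorithm~\ref{alg} for $k=1,2,\dots$ with fresh randomness, $\gamma=2^{-k}$ and $\eta'=\eta2^{-k}$.

\subsection{Convergence and Privacy Analysis}

\begin{theorem}\label{thm:conv}
For every $x\in Q$, the estimate at iteration $k$ is within $2^{-k}$ of $f(x)$.
\end{theorem}
\begin{IEEEproof}
We show by induction on $e$ that
\begin{equation}\label{eq:err}
|R_e-\lfloor w_e/\tau\rfloor|\le b_e,\qquad|N_e-w_e/\tau|\le B_e .
\end{equation}
A gate has at most $m$ inputs, the $B_e$ are increasing, and clipping does not increase errors. So $|R_e-w_e/\tau|\le1+\Lambda mB_{e-1}$, which gives both bounds. By the choice of $q$, no value wraps around. Finally, $\tau B_T=\gamma$.
\end{IEEEproof}

\begin{theorem}\label{thm:priv}
The full algorithm is $\eta$-simulatable on $Q$.
\end{theorem}
\begin{IEEEproof}
The iterations are independent given $x$. It therefore suffices to simulate one iteration within distance $\eta'$. Fix $C\in\Z$ and call the other nodes honest. There is at least one. Let $\mathcal W_C$ consist of the root and the wires entering general gates that $C$ determines. For $e\in\mathcal W_C$, the value $w_e$ is a function of $(x_{[C]},f(x))$.

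\emph{Step 1: exact simulation from the noisy values.} Condition on $x$ and on all noises $\theta$. This fixes every $N_e$. We claim that the view of $C$ can be generated exactly from
\begin{equation}\label{eq:data}
x_{[C]},\qquad(\theta_{e,u})_{e\le T,\,u\in C},\qquad(N_e)_{e\in\mathcal W_C}.
\end{equation}
Call a wire live if it has been reshared but has not yet entered a gate. We generate the view in order and maintain the following invariant. Given the view so far, the honest shares of different live wires are independent, and those of each live wire $e$ are uniform subject to all shares adding up to $N_e$.

Evaluation at a leaf or a sum gate sends no message. At a general gate $P$ there are two cases.

If $C\in\Z_P$, its view of the subprotocol can be generated from its own inputs and output. It has an output only if it contains the fixed node. That output is then uniform and independent of its inputs and earlier view, because an honest node has drawn a fresh uniform share.

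If $C\notin\Z_P$, the values $N_e$ of the input wires appear in \eqref{eq:data}. By the invariant, the simulator can sample the honest input shares with their correct conditional law. It then runs the subprotocol itself. These shares are never used again.

In all cases the honest shares of the other live wires are not involved, so the invariant persists for them.

In the resharing, each honest node keeps one part. So the parts that $C$ receives from honest nodes are uniform and independent of everything earlier. Given everything earlier and all parts sent or received by $C$, the new honest shares are uniform subject to their sum. This gives the invariant for the new wire. The final announcement can be sampled from $N_T$ by the invariant. The claim follows.

\emph{Step 2: removing the errors.} Now fix only $x$, and put
\[
N_e^*=\lfloor w_e/\tau\rfloor+\sum_u\theta_{e,u}.
\]
Choose an honest node and condition on the noises of all other nodes. Given $N_1,\dots,N_{e-1}$, the value $N_e$ is uniform on $L_e$ consecutive integers. The $N_e^*$ are independent and uniform on intervals of the same lengths. By \eqref{eq:err}, the two intervals for wire $e$ differ by a shift of at most $b_e$. Coupling the wires one at a time shows that the laws of $(N_e)_e$ and $(N_e^*)_e$ are within distance $\sum_eb_e/L_e\le\eta'$.

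So replacing $N_e$ by $N_e^*$ in \eqref{eq:data} changes the law of the simulated view by at most $\eta'$. The modified data can be generated from $(x_{[C]},f(x))$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
Part (iii) follows from Theorems~\ref{thm:conv} and~\ref{thm:priv} with $Q=[0,1]^m$.

For (ii), fix $\eta>0$. The set where some $f_i$ vanishes is compact and has measure zero. So for a fine enough grid, the closed cells that meet it have total volume at most $\eta$. Let the nodes first announce the cell containing $x$. If it is one of these cells, they announce $x$. Otherwise they run the algorithm above on that cell. Empty messages fit these alternatives into one fixed schedule.

Applying \eqref{eq:tp} to each of the finitely many regular cells, after rescaling, gives $\delta(\epsilon)\le2\eta+K\epsilon$, with $K$ independent of $\epsilon$. Let $\epsilon\to0$ and then $\eta\to0$.
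\end{IEEEproof}

\subsection{Further Discussion on Privacy}

An exact algorithm cannot hide a change in $f(x)$. Accordingly, call it \emph{$(\lambda,\eta)$-differentially private} if
\[
\Pr\nolimits_x\{\text{view of }C\in U\}\le e^{\lambda}\Pr\nolimits_{x'}\{\text{view of }C\in U\}+\eta
\]
for all $C\in\Z$, all events $U$, and all $x,x'$ with $x_{[C]}=x'_{[C]}$ and $f(x)=f(x')$.

\begin{corollary}
Let $f$ be regular. If $(G,\Z,f)$ is feasible, there are exact $(0,\eta)$-differentially private algorithms for all $\eta>0$. Otherwise no exact algorithm is $(\lambda,\eta)$-differentially private with $\lambda<\infty$ and $\eta<\delta^*(0)$.
\end{corollary}
\begin{IEEEproof}
The first claim follows from Theorem~\ref{thm:main}(iii). For the second, fix $C,i,j$. Let $x'$ be a conditionally independent copy of $x$ given $f(x)$ and the coordinates other than $i,j$. The conditional law of $x_i$ has no atoms. So an estimator applied to a run on $x'$ equals $x_i$ with probability zero. Applied to a run on $x$, it then equals $x_i$ with probability at most $\eta$. Hence $\delta(0)\le\eta$.
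\end{IEEEproof}

\section{Performance Evaluation}\label{sec:eval}

The criterion can be evaluated in closed form, so no simulation is needed.

\subsection{Coalitions of Bounded Size}

\begin{corollary}\label{cor:thr}
Let $G$ be complete, with $n\ge4$ and scalar states. Let $f$ be regular, and let $\Z$ consist of all sets of at most $t\le n-1$ nodes. If $t<n/2$, then $(G,\Z,f)$ is feasible. If $t\ge n/2$, it is feasible if and only if
\begin{equation}\label{eq:leader}
f(x)=g\Big(\sum_{i\ne r}\phi_i(x_i),\ x_r\Big)
\end{equation}
for some node $r$ and analytic functions $g,\phi_i$.
\end{corollary}
\begin{IEEEproof}
Condition (C1) holds, and (C2) is vacuous for $t<n/2$. If $f$ has the form \eqref{eq:leader}, the side of a partition that omits $r$ is separable, so (C2) holds.

Conversely, let $t\ge n/2$ and assume (C2). Any two disjoint pairs lie on opposite sides of a partition into sets of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. So no pairs are crossed. It follows that $d_{ij}=H_{ik}-H_{jk}$ does not depend on $k\notin\{i,j\}$. It also follows that $d_{ij}\equiv0$ or $d_{kl}\equiv0$ for any two disjoint pairs.

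Using a fourth node, we get $d_{ij}+d_{jk}=d_{ik}$. So $d_{ij}\equiv0$ defines an equivalence relation. If every class had at most $n-2$ elements, there would be two disjoint inequivalent pairs. Hence one class contains $V\setminus\{r\}$ for some $r$, and every nonempty subset of $V\setminus\{r\}$ is separable. Lemma~\ref{lem:leo} gives \eqref{eq:leader}.
\end{IEEEproof}

Thus only two privacy thresholds occur, as for Boolean functions \cite{ck}. For general finite functions the intermediate thresholds also occur \cite{cgk}.

\subsection{Protection by One Honest Neighbor}

On a sparse network, (C1) excludes large coalitions. There one usually asks only that a node with an honest neighbor be protected. This means restricting the maximum in $\delta$ to the edges $(i,j)\in E$, with $C=V\setminus\{i,j\}$.

\begin{corollary}\label{cor:sym}
Let $G$ contain two disjoint edges, let the states be scalar, and let $f$ be regular and symmetric. The restricted $\delta^*(\epsilon)$ tends to zero as $\epsilon\to0$ if and only if
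\begin{equation}\label{eq:qa}
f(x)=g\Big(\sum_i\phi(x_i)\Big)
\end{equation}
for analytic $g$ and $\phi$. The same form characterizes the symmetric goals in Corollary~\ref{cor:thr} when $t\ge n/2$.
\end{corollary}
\begin{IEEEproof}
Let $\{i,j\}$ and $\{k,l\}$ be disjoint edges. If they are crossed, apply Theorem~\ref{thm:cross} with $A=\{i,j\}$. The coalitions $V\setminus\{i,j\}$ and $V\setminus\{k,l\}$ both know $\F_\infty$, so the restricted $\delta^*(0)$ is positive.

If some two pairs are not crossed, then $H_{ik}\equiv H_{jk}$ for one triple of distinct nodes, and by symmetry for all triples. Lemma~\ref{lem:leo}(b) gives $f=g(\sum_i\phi_i(x_i))$. Comparing partial derivatives on the diagonal shows that the $\phi_i'$ coincide. This proves necessity in both statements.

Conversely, \eqref{eq:qa} is a case of \eqref{eq:leader}. For the restricted problem, use pairwise masks as in \cite{gupta}. Each node starts from $\phi(x_i)$, and the two ends of each edge add and subtract a shared key, uniform modulo a large number. All masked values are announced. The coalition $V\setminus\{i,j\}$ learns only $\phi(x_i)+\phi(x_j)$, which it can compute from $f(x)$. So \eqref{eq:tp} applies.
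\end{IEEEproof}

If also $f(c,\dots,c)=c$, then \eqref{eq:qa} reads $f=\phi^{-1}(\frac1n\sum_i\phi(x_i))$. These are the quasi-arithmetic means \cite{kolm}. Among regular symmetric means on such networks, the protection enjoyed by average consensus therefore extends exactly to averages taken after a change of variable.

\subsection{Examples}

In these examples $G$ is complete.

\emph{Variance.} For scalar states, $f_i/f_j=(x_i-\bar x)/(x_j-\bar x)$ depends on every other coordinate. Only singletons and $M$ are separable. So the variance is feasible exactly when $\Z$ contains no two complementary sets that each have at least two nodes.

\emph{Quadratic optimization.} Let node $u$ own $(p_u,q_u)$ and have the cost $\frac12(1+q_u)c^2-(1+p_u)c$. The total cost is minimized at $f=\sum_u(1+p_u)/\sum_u(1+q_u)$. The ratio of the partial derivatives in $p_u$ and $q_u$ is $-1/f$. So $[A]$ is separable for no nonempty proper $A$, and the goal is feasible exactly when no two coalitions cover $V$.

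\emph{Three organizations.} Split nine nodes with scalar states into triples $V_1,V_2,V_3$. Put $s_r=1+\sum_{i\in V_r}x_i$ and $f=s_1s_2+s_2s_3+s_3s_1$. The proper separable sets are the nonempty subsets of the triples. Let $\Z$ contain all subsets of $V_1\cup V_2$ and all sets of at most three nodes. The only complementary pair is $(V_1\cup V_2,V_3)$, so the goal is feasible, although two coalitions cover $V$ and $f$ is not of the form \eqref{eq:leader}. If all sets of four nodes are added, (C2) fails.

\section{Conclusions}\label{sec:con}

We characterized when a network with private links can agree exactly on a real-valued analytic goal without privacy compromission, for any family of passive, informed coalitions. The only obstacles are a coalition that disconnects the network and a partition into two coalitions neither of which is separable. When both are absent and the goal is regular, the privacy of a trusted third party can be approached arbitrarily closely.

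Our algorithm has a positive, though arbitrarily small, simulation error, and we make no claim about its efficiency. The lower bound on $\delta^*(0)$ depends on the goal. Vector-valued goals, active adversaries, and the one-honest-neighbor guarantee for nonsymmetric goals on sparse networks are not settled here.

\end{document}
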